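# Lower law of the iterated logarithm for e-flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online mode, the centred e-values of an admissible conformal e-predictor are martingale differences in reversed time. Vovk's paper "Conformal e-prediction" states that bounded sequences of this kind obey the usual law of the iterated logarithm when normalized by their accumulated conditional variance. We show that the lower half of this law is false, already for a conformal e-predictor applied to coin tossing, and we find what replaces it. If the conditional standard deviations stay within a factor $r$ of each other, the limsup in the law is at least
$$
\lambda(r)=\sqrt{\frac{2(r-1)}{(r+1)\ln r}} .
$$
For general e-flows this constant is the best possible when $r\le3$, and asymptotically the best possible as $r\to\infty$. The corresponding finite-horizon bound has the optimal exponent for every $r$.

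## 1 Introduction

Conformal e-values produced at different steps need not be independent. Vovk [9] shows that their time averages are nevertheless well behaved: bounded conformal e-predictors satisfy a strong law of large numbers and an upper bound of the iterated-logarithm type. These results are derived from the fact that conformal e-values form an *e-flow*, which means that each of them has conditional expectation at most 1 given the future.

The last proposition of [9, Appendix A] goes further and states the exact size of the fluctuations. Let $S_N$ be the sum of $N$ bounded reverse martingale differences, and let $A_N$ be the sum of their conditional variances. The proposition asserts that
$$
L:=\limsup_{N\to\infty}\frac{S_N}{\sqrt{2A_N\ln\ln A_N}} \tag{1}
$$
equals 1 almost surely provided $A_N\to\infty$. In forward time this is Stout's theorem [7]. The proof suggested in [9] cuts the sequence where $A_N$ crosses the terms of a geometric progression. In reversed time, however, these cuts are not stopping times, since the variances at small indices are revealed last. They can react to a large deviation that is already under way.

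This paper determines how far such a reaction can lower $L$. The other results of [9] do not use that proposition and are not affected.

The closest positive results are due to Cuny and Merlevède [1]. They prove strong invariance principles for reverse martingale differences when $A_N$ is almost surely close to a deterministic sequence, and the law of the iterated logarithm in the stationary ergodic case. Kumar and Tripathi [4] prove such a law for reverse martingale differences in their study of inner functions. Like us, they use exponential tilting on reversed blocks. For a fixed horizon, the Gaussian exponent for moderate deviations of self-normalized sums is due to Shao [6] in the IID case. Zhang [10] extended it to upper probabilities under uncertain variance, in the framework of Peng [5]. We need the *smallest* possible probability of a deviation, and its exponent turns out not to be Gaussian.

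We give definitions in Sect. 2 and prove $L\ge\lambda(r)$ in Sect. 3. Section 4 describes a conformal e-predictor with $L<1$. In Sect. 5 we establish the optimality of $\lambda(r)$ by solving a deterministic game, and Sect. 6 concludes. Two proofs are postponed to the appendices.

## 2 Regular e-flows

Let $\mathcal F_1\supseteq\mathcal F_2\supseteq\cdots$ be $\sigma$-algebras. An *exact e-flow* is a sequence of nonnegative random variables $E_n$ such that $E_n$ is $\mathcal F_n$-measurable and $\mathbb E(E_n\mid\mathcal F_{n+1})=1$. (In [9] these terms are indexed by negative integers.) We set
$$
\eta_n:=E_n-1,\qquad v_n:=\mathbb E(\eta_n^2\mid\mathcal F_{n+1}),\qquad S_N:=\sum_{n=1}^N\eta_n,\qquad A_N:=\sum_{n=1}^Nv_n .
$$

The motivating example is as follows. An admissible nonconformity e-measure assigns to observations $Z_1,\dots,Z_n$ nonnegative scores with average 1, equivariantly under permutations. The conformal e-value $E_n$ is the score of $Z_n$. For IID observations, $(E_n)$ is an exact e-flow, where $\mathcal F_{n+1}$ is generated by the multiset of $Z_1,\dots,Z_n$ and by $Z_{n+1},Z_{n+2},\dots$. In this case $v_n$ is the empirical variance of the $n$ scores.

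Let $r>1$. An exact e-flow is *$r$-regular* if it is bounded by a constant and there is a constant $\sigma>0$ such that $\sigma^2\le v_n\le r^2\sigma^2$ for all $n$. Define $\lambda^*(r)$ as the largest constant for which every $r$-regular e-flow satisfies $L\ge\lambda^*(r)$ almost surely. The proposition of [9] would give $\lambda^*(r)=1$.

Multiplying all $\eta_n$ by a positive constant changes neither $L$ nor $S_N/\sqrt{A_N}$. So in the proofs we take $\sigma=1$ and drop the requirement $\eta_n\ge-1$. Throughout,
$$
R:=r^2,\qquad \kappa:=\frac{r-1}{r+1},\qquad \Lambda:=\frac{\ln r}{2\kappa},\qquad \lambda(r):=\Lambda^{-1/2}.
$$
Thus $\lambda(r)^2$ is the ratio of the logarithmic mean of $1$ and $r$ to their arithmetic mean, and $\lambda(r)<1$.

We often use Hoeffding's inequality [2] in its maximal form. For $n$ martingale differences bounded by $C$ in absolute value, the probability that some partial sum is at least $t$ in absolute value does not exceed $2\exp(-t^2/(2nC^2))$.

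## 3 Lower bounds

We start from a finite horizon.

**Proposition 1.** *For $r$-regular e-flows with $|\eta_n|\le C\sigma$,*
$$
\mathbb P\left(S_N\ge x\sqrt{A_N}\;\middle|\;\mathcal F_{N+1}\right)\ge\exp\left(-(\Lambda+o(1))\frac{x^2}{2}\right)
$$
*as $x\to\infty$ and $x/\sqrt N\to0$. The $o(1)$ is deterministic and uniform over such e-flows.*

**Proof.** We will construct a predictable drift whose total is exactly $\sqrt{A_N}$, whatever the variances turn out to be. For $n=0,\dots,N$ set
$$
\alpha_n:=\Bigl(n+\sum_{i=n+1}^Nv_i\Bigr)^{1/2},\qquad
\beta_n:=\Bigl(Rn+\sum_{i=n+1}^Nv_i\Bigr)^{1/2},\qquad
\Phi_n:=\frac{r\alpha_n-\beta_n}{r-1}.
$$
Then $\Phi_N=0$ and $\Phi_0=\sqrt{A_N}$. The increment $d_n:=\Phi_{n-1}-\Phi_n$ is $\mathcal F_{n+1}$-measurable.

Write $v_n=p+Rq$ with $p,q\ge0$ and $p+q=1$. Then
$$
\alpha_{n-1}^2-\alpha_n^2=(R-1)q,\qquad \beta_n^2-\beta_{n-1}^2=(R-1)p .
$$
Since all $\alpha_n$ and $\beta_n$ are at least $\sqrt N$, we have $0\le d_n=O(N^{-1/2})$. By the Cauchy–Schwarz inequality, with $0/0:=0$,
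$$
\begin{aligned}
\frac{d_n^2}{v_n}
&\le\frac1{(r-1)^2}\left(\frac{r^2(\alpha_{n-1}-\alpha_n)^2}{Rq}+\frac{(\beta_n-\beta_{n-1})^2}{p}\right)\\
&=\frac1\kappa\left(\frac{\alpha_{n-1}-\alpha_n}{\alpha_{n-1}+\alpha_n}+\frac{\beta_n-\beta_{n-1}}{\beta_n+\beta_{n-1}}\right)
\le\frac1{2\kappa}\left(\ln\frac{\alpha_{n-1}}{\alpha_n}+\ln\frac{\beta_n}{\beta_{n-1}}\right).
\end{aligned}
$$
The last expression telescopes. As $\alpha_0=\beta_0$ and $\beta_N=r\alpha_N$, we obtain
$$
\sum_{n=1}^Nd_n=\sqrt{A_N},\qquad \sum_{n=1}^N\frac{d_n^2}{v_n}\le\Lambda. \tag{2}
$$

Fix $\gamma>0$ and work conditionally on $\mathcal F_{N+1}$. Set
$$
\theta_n:=(1+\gamma)xd_n/v_n,\qquad \psi_n(\theta):=\ln\mathbb E(e^{\theta\eta_n}\mid\mathcal F_{n+1}),
$$
and let $\mathbb Q$ have density $\exp\sum_{n\le N}(\theta_n\eta_n-\psi_n(\theta_n))$ with respect to $\mathbb P$. Since $\theta_n=O(x/\sqrt N)\to0$, we have, uniformly,
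$$
\psi_n'(\theta_n)=(1+o(1))\theta_nv_n,\qquad
\theta_n\psi_n'(\theta_n)-\psi_n(\theta_n)=(1+o(1))\theta_n^2v_n/2 .
$$

Under $\mathbb Q$, the variables $\tilde\eta_n:=\eta_n-\psi_n'(\theta_n)$ are bounded reverse martingale differences. So $\sum\tilde\eta_n$ has variance $O(N)$, and $\sum\theta_n\tilde\eta_n$ has variance $O(x^2)$. By (2), $A_N\ge N$, and Chebyshev's inequality, the two inequalities
$$
S_N\ge x\sqrt{A_N},\qquad \ln\frac{d\mathbb Q}{d\mathbb P}\le(1+\gamma)^3\frac{\Lambda x^2}2
$$
eventually hold together with $\mathbb Q$-probability at least $1/2$. The first therefore has $\mathbb P$-probability at least $\frac12\exp(-(1+\gamma)^3\Lambda x^2/2)$. It remains to let $\gamma\to0$. ∎

**Proposition 2.** *Every $r$-regular e-flow satisfies $L\ge\lambda(r)$ almost surely.*

**Proof.** Fix $\gamma\in(0,1)$, and set $N_k:=k^k$ and $x_k:=\sqrt{2(1-\gamma)(\ln k)/\Lambda}$. Let $G_k$ be the event
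$$
S_{N_k}-S_{N_{k-1}}\ge x_k\sqrt{A_{N_k}-A_{N_{k-1}}}.
$$
Proposition 1, applied to the shifted e-flow, gives $\mathbb P(G_k\mid\mathcal F_{N_k+1})\ge1/k$ for large $k$. The events $G_j$ with $j>k$ belong to $\mathcal F_{N_k+1}$. Hence, for large $k$, the probability that none of $G_k,\dots,G_l$ happens is at most $\prod_{j=k}^l(1-1/j)$, which tends to 0 as $l\to\infty$. So almost surely infinitely many $G_k$ happen.

Hoeffding's inequality and the Borel–Cantelli lemma give
$$
S_{N_{k-1}}=O\bigl(\sqrt{N_{k-1}\ln k}\bigr)=o\bigl(\sqrt{N_k\ln k}\bigr)\quad\text{a.s.}
$$
Moreover, $A_{N_{k-1}}=o(A_{N_k})$ and $\ln\ln A_{N_k}\sim\ln k$. Therefore $L\ge\sqrt{(1-\gamma)/\Lambda}$ almost surely. ∎

A constant tilt $\theta_n$ would only give the bound $1/r$, whereas $\lambda(r)\sim\sqrt{2/\ln r}$ as $r\to\infty$.

## 4 A conformal counterexample

Let $Z_1,Z_2,\dots\in\{-1,1\}$ be independent tosses of a fair coin, and let $\bar Z_n$ be the mean of the first $n$. Given any $r>1$, choose $b$ so that $\theta_0:=be/2$ satisfies
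$$
a_0^{-1/2}<\theta_0<1,\qquad\text{where } a_0:=1+(R-1)e^{-2}\Bigl(\frac1r-\frac1R\Bigr). \tag{3}
$$
Let $I_n$ be the indicator of the event $-\bar Z_n>b\sqrt{2(\ln\ln n)/n}$, with $I_1=I_2:=0$. Set $\sigma_n:=1+(r-1)I_n$. Among $Z_1,\dots,Z_n$, give $Z_i$ the score
$$
1+\frac{\sigma_n}{2r}(Z_i-\bar Z_n). \tag{4}
$$
This is an admissible nonconformity e-measure with values in $[0,2]$. It raises its stake by the factor $r$ when the value $1$ has been unusually rare. Its conditional variances are $\sigma_n^2(1-\bar Z_n^2)/(4R)$, so $A_N$ has order $N$ almost surely.

**Proposition 3.** *The conformal e-predictor defined by (4) satisfies $L<1$ almost surely.*

**Proof.** We show that $L\ge1$ would force the data to follow a certain differential equation, and then that the equation has no suitable solution.

*An upper bound for weighted sums.* Set $\xi_n:=Z_n-\bar Z_n$ and $q_N:=\sqrt{2N\ln\ln N}$. Notice that $I_n$ is $\mathcal F_{n+1}$-measurable. Almost surely, for all $K,\delta>0$ and all large $N$,
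$$
\Bigl|\sum_{n\in J}\xi_n\Bigr|+\Bigl|\sum_{n\in J}I_n\xi_n\Bigr|\le C_0\sqrt\delta\,q_N
\quad\text{for all intervals }J\subseteq[1,KN],\ |J|\le\delta N, \tag{5}
$$
where $C_0$ is an absolute constant. To see this, take $N\in(2^{k-1},2^k]$, cover $[1,K2^k]$ by a bounded number of intervals of length $\delta2^k$, and apply Hoeffding's inequality and the Borel–Cantelli lemma.

Consider functions $\varphi(s,i)$ of $s>0$ and $i\in\{0,1\}$ that are step functions of $s$ with bounded support and rational breakpoints. Put
$$
T_N(\varphi):=\frac1{q_N}\sum_n\varphi(n/N,I_n)\xi_n,\qquad
\langle\varphi,\varphi'\rangle_N:=\frac1N\sum_n(\varphi\varphi')(n/N,I_n).
$$
Almost surely, for all such $\varphi$,
$$
\limsup_{N\to\infty}\left(T_N(\varphi)-\tfrac12\langle\varphi,\varphi\rangle_N\right)\le\tfrac12 . \tag{6}
$$

Indeed, given $\mathcal F_{n+1}$, the variable $\xi_n$ is centred and lies in an interval of length 2. So $\mathbb E(e^{u\xi_n}\mid\mathcal F_{n+1})\le e^{u^2/2}$. Take $u=\varphi(n/N,I_n)q_N/N$. Markov's inequality shows that the expression in (6) exceeds $(1+\gamma)/2$ with probability at most $(\ln N)^{-1-\gamma}$. This proves (6) along $N=\lceil\rho^k\rceil$ for each $\rho>1$. The bound (5) fills the gaps as $\rho\downarrow1$. It also shows that $T_N(\varphi)$ is bounded, which lets us pass from rational-valued to real-valued $\varphi$.

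*The case of equality.* Fix an outcome for which (5), (6), and the classical law of the iterated logarithm for $(Z_n)$ hold. Suppose $L\ge1$. Let $N$ run over a subsequence along which the ratio in (1) is at least $1-o(1)$.

We use the time variable $t=\ln(N/n)$. Passing to a further subsequence, we may assume that $I_n$, as a function of $t\ge0$, converges weakly to a function $\iota(t)\in[0,1]$. Set
$$
a:=\lim\frac1N\sum_{n\le N}\sigma_n^2=\int_0^\infty\bigl(1+(R-1)\iota(t)\bigr)e^{-t}\,dt,\qquad \theta:=a^{-1/2}.
$$

For $\varphi_0(s,i):=\theta(1+(r-1)i)1_{\{s\le1\}}$, the expression in (6) is at least
$$
\theta\sqrt a-\theta^2a/2-o(1)=1/2-o(1).
$$
Apply (6) to $\varphi_0\pm\epsilon\varphi$ and let $\epsilon\to0$. This gives
$$
T_N(\varphi)-\langle\varphi,\varphi_0\rangle_N\to0. \tag{7}
$$
By (5) and summation by parts, (7) extends to smooth weights restricted to compact subintervals of $(0,\infty)$, locally uniformly in the endpoints.

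*The limiting path.* Regard $-N\bar Z_n/q_N$ as a function of $t$. Since $\bar Z_n-\bar Z_{n-1}=\xi_n/(n-1)$, relation (7) shows that along a further subsequence it converges locally uniformly to a Lipschitz function $u$. This function is constant for $t\le0$. The classical law gives $|u(t)|\le e^{t/2}$, so the constant is 0. For almost all $t>0$, (7) gives
$$
u'(t)=\theta\bigl(1+(r-1)\iota(t)\bigr).
$$

On the same scale, the threshold defining $I_n$ converges to $B(t):=be^{t/2}$. Almost everywhere, $\iota=1$ on $\{u>B\}$ and $\iota=0$ on $\{u<B\}$. We have $B(t)\ge\theta_0t$, with equality only at $t=2$.

Apply the convexity inequality $(y+d)_+-y_+\ge1_{\{y>0\}}d$ to each increment of the difference between the path and the threshold. Summing and using (7), we get
$$
(u(t)-B(t))_+\ge\int_0^t\iota(\tau)\bigl(\theta r-\theta_0e^{\tau/2-1}\bigr)\,d\tau. \tag{8}
$$

Suppose first that $\iota=0$ almost everywhere on $[0,2+\ln r]$. Then $u(t)=\theta t\le B(t)$ on this interval, and taking $t=2$ gives $\theta\le\theta_0$. So $\theta t<B(t)$ for all $t>2$, and $\iota$ vanishes almost everywhere. Hence $a=1$ and $\theta=1$, contradicting $\theta\le\theta_0<1$.

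Otherwise $u$ meets $B$. Up to the first meeting $u(t)=\theta t$, and so $\theta\ge\theta_0$. The bracket in (8) is then positive for $\tau<2+2\ln r$. Hence $u>B$ on $[2+\ln r,\,2+2\ln r]$, which gives $a\ge a_0$. By (3), $\theta<\theta_0$, again a contradiction. ∎

In this example $\mathbb P(I_n=1)\to0$, and so $A_N/N$ even converges to a constant in probability.

## 5 Optimality of the lower bounds

**Proposition 4.** *If $1<r\le3$, then $\lambda^*(r)=\lambda(r)$. Moreover, $\lambda^*(r)/\lambda(r)\to1$ as $r\to\infty$.*

For example, $\lambda^*(3)=1/\sqrt{\ln3}$. Since $\lambda^*(r)\to0$, no positive constant bounds $L$ from below in the generality considered in [9].

**Proposition 5.** *Let $r>1$, $x_N\to\infty$, and $x_N=o(\sqrt N)$. For each $N$ there is an $r$-regular e-flow with $|\eta_n|\le r\sigma$ such that*
$$
\mathbb P\left(S_N\ge x_N\sqrt{A_N}\right)=\exp\left(-(\Lambda+o(1))\frac{x_N^2}2\right).
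$$

Both propositions come from a game between two players, Designer and Reality. A *$\delta$-fine grid* is a sequence $1=s_0>s_1>\cdots$ that tends to 0 and satisfies $s_k\ge(1-\delta)s_{k-1}$. We think of $s_k$ as the time remaining. At step $k$, Designer chooses $\sigma_k\in\{1,r\}$, and then Reality chooses $w_k\in\mathbb R$. The *variance* and the *gain* of the step, and Reality's total *cost*, are
$$
a_k:=\sigma_k^2(s_{k-1}-s_k),\qquad x_k:=\sigma_kw_k,\qquad
H_k:=\sum_{j\le k}\frac{x_j^2}{a_j}=\sum_{j\le k}\frac{w_j^2}{s_{j-1}-s_j}.
$$
Write $A_{ik}$ and $X_{ik}$ for the sums of $a_j$ and $x_j$ over $i<j\le k$.

A number $h>0$ is *safe* if for every $s_*\in(0,1)$ there is $\delta>0$ such that, on every $\delta$-fine grid, Designer has a Borel strategy ensuring
$$
X_{ik}\le\sqrt{A_{ik}+Rs_k}\qquad\text{whenever }0\le i\le k,\ \ s_k\ge s_*,\ \ H_k\le h. \tag{9}
$$
It is *weakly safe* if the same holds with (9) required only for $i=0$. The different starting points $i$ correspond to the different horizons $N$ in (1).

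**Lemma 6.** *If $h$ is safe, then $\lambda^*(r)\le h^{-1/2}$. If $h$ is weakly safe, the probability in Proposition 5 can be made at most $\exp(-(h-o(1))x_N^2/2)$.*

**Lemma 7.** *Every $h\in(0,\Lambda)$ is weakly safe. If $r\le3$, every such $h$ is safe.*

**Lemma 8.** *For each $\gamma\in(0,1)$, the number $(1-\gamma)(\ln R)/4$ is safe for all large $r$.*

Since $\Lambda\sim(\ln R)/4$, these lemmas and Propositions 1 and 2 imply Propositions 4 and 5. Lemmas 6 and 8 are proved in the appendices. The proof of Lemma 7 is a verification argument of the kind used for differential games [3].

**Proof of Lemma 7.** Designer keeps a state $(s,A,X)$ with $A\ge0$, starting from $(1,0,0)$. A step moves $s$ to the next grid point, adds its variance to $A$, and adds its gain to $X$.

*The potential.* For a state $(s,A,X)$ define
$$
\alpha:=\sqrt{A+s},\quad \beta:=\sqrt{A+Rs},\quad y:=\alpha-X,\quad
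z_1:=\frac{r+1}{2\beta},\quad z_2:=\frac{r+1}{2\alpha}.
$$
Let $\mu$ be the measure $dz/(2\kappa z^3)$ on $[z_1,z_2]$. Its mass and first two moments are
$$
\int d\mu=s,\qquad m:=\int z\,d\mu=\frac{\beta-\alpha}{r-1},\qquad
J_0:=\int z^2\,d\mu=\frac1{2\kappa}\ln\frac\beta\alpha .
$$
For fixed $s$, the quantity $m$ is strictly decreasing in $A$ and equals $\sqrt s$ at $A=0$. Set $g:=m-y$ and
$$
J_1:=\max_{c\ge z_1}\Bigl(2cy-c^2s+\int(z-c)_+^2\,d\mu\Bigr),\qquad
J_r:=J_0-\frac{2z_2}{r}\,g,\qquad J:=\max(J_1,J_r).
$$

At $c=z_1$ the expression being maximized equals $J_0-2z_1g$. Its derivative in $c$ is $2(y-\int\max(z,c)\,d\mu)$, which equals $-2g$ at $c=z_1$ and is strictly decreasing. So the maximizer is unique and depends continuously on the state. By the envelope theorem, $J_1$ is continuously differentiable.

If $g\ge0$, the maximizer is $z_1$. If $g\le0$, the derivative vanishes at the maximizer $c$, that is,
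$$
y-cs=\int(z-c)_+\,d\mu=\frac{(z_2-c)_+^2}{4\kappa cz_2^2}. \tag{10}
$$
In the latter case we may differentiate $J_1$ holding $c$ fixed. Notice that for $c\ge z_1$ the integral in $J_1$ depends only on $c$ and $z_2$.

Since $z_2/r\le z_1$, we have $J=J_1$ when $g\le0$ and $J=J_r$ when $g\ge0$. At each state $(s,0,0)$ we have $g=0$ and $J=\Lambda$. Furthermore,
$$
J>0\ \Longrightarrow\ X<\beta. \tag{11}
$$
Indeed, $X\ge\beta$ gives $g\ge rm$. Then $J\le J_0-2z_2m<0$, because $J_0\le z_2m$.

*The strategy and weak safety.* Designer plays $\sigma=1$ if $g\le0$ and $\sigma=r$ if $g>0$. The condition $g>0$ is equivalent to
$$
\frac{\beta-X}{r\sqrt s}>\frac{\alpha-X}{\sqrt s}.
$$
So he picks the constant continuation under which Reality would need more standard deviations to finish with $X=\sqrt A$.

Consider only steps with $s_k\ge s_*$ and $H_k\le h$. They satisfy
$$
a_k+|x_k|\le R\delta+\sqrt{Rh\delta},\qquad \sum_k(a_k+|x_k|)\le R+\sqrt{Rh}.
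$$
All states below lie in the compact set given by $s_*\le s\le1$, $0\le A\le R$, and $|X|\le2r+\sqrt{Rh}$. Therefore first-order expansions have errors $o(a_k+|x_k|)$, uniformly as $\delta\to0$, and these errors add up to $o(1)$.

Consider one step, with variance $a$ and gain $x$.

- If $\sigma=1$, then $\alpha$ and $z_2$ do not change, $y$ decreases by $x$, and $s$ decreases by $a$. To first order, $J_1$ changes by $-2cx+c^2a$.
- If $\sigma=r$, put $c:=z_2/r$. Now $\beta$ does not change, and $\alpha^2$ increases by $a(R-1)/R$. To first order, $J_0$ changes by $-c^2a$ and $g$ by $x-ca$. Since $z_2$ decreases and $g>0$, the first-order change in $J_r$ is at least $-2cx+c^2a$.

In both cases $J=J_\sigma$ before the step and $J\ge J_\sigma$ after it. So $H+J$ changes by at least
$$
\frac{(x-ca)^2}{a}-o(a+|x|). \tag{12}
$$
Thus $J\ge\Lambda-h-o(1)>0$ throughout, and (11) gives (9) for $i=0$.

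*All starting points at once.* Associate with the state the curve
$$
\Gamma(t):=\sqrt{A+t}-X,\qquad t\in[s,Rs].
$$
A larger $A$ makes this curve flatter. Designer will adjust the state after each step so as to maintain
$$
\Gamma(t)\le\sqrt{A_{ik}+t}-X_{ik}\qquad\text{for all }i\le k,\ t\in[s_k,Rs_k]. \tag{13}
$$
A step shifts all the existing curves in the same way, and the new range of $t$ corresponds to a part of the old one. So only the new curve $\sqrt t$, which corresponds to $i=k$, needs attention. There are three cases.

1. If $y\le\sqrt s$, then $\Gamma(t)\le\sqrt t$ already, and the state is not adjusted.
2. If $y>\sqrt s$ and $\beta-X\ge r\sqrt s$, then $\sqrt t\le\Gamma(t)$. Designer resets the state to $(s,0,0)$.
3. Otherwise he *slides*: he decreases $A$, changing $X$ so that $\beta-X$ stays fixed, until $y=\sqrt s$. This happens before $A$ reaches 0. The new curve agrees with the old one at $t=Rs$ and is steeper. It agrees with $\sqrt t$ at $t=s$ and is flatter. So it lies below both.

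By (11) and by (13) at $t=Rs_k$, it suffices to show that $H+J\ge\Lambda-o(1)$ still holds. After a reset this is clear, so we only have to deal with slides.

*The effect of a slide.* During a slide $y\ge\sqrt s\ge m$, and so $J=J_1$. Parametrize the slide by the decrease $\epsilon$ of $y$, which is also the increase of $\beta-\alpha$. From $\alpha\,d\alpha=\beta\,d\beta$ we get
$$
\frac{dz_2}{d\epsilon}=z_2D,\qquad\text{where } D:=\frac{\beta}{\alpha(\beta-\alpha)}.
$$
Using (10),
$$
\frac{dJ}{d\epsilon}=-2c+\frac{(z_2-c)_+^2}{2\kappa z_2^2}\,D=-2c+2c(y-cs)D .
$$
Put $\zeta:=1/(2\sqrt s)$. We claim that, for $r\le3$,
$$
\frac{dJ}{d\epsilon}\ge-4(c-\zeta)\qquad\text{when }y=\sqrt s. \tag{14}
$$

By scaling we may take $s=y=1$. Then (10) gives $c\le1$, and (14) reads $(1-c)(cD-1)\ge0$. Assume $c<1$, so that $c\in[z_1,z_2)$. Now $\mu$ is a probability measure with mean $m\le1$. From $\beta-\alpha=(r-1)m$ and $\beta+\alpha=(r+1)/m$ we find
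$$
z_1=\frac m{1+\kappa m^2},\qquad z_2=\frac m{1-\kappa m^2},\qquad
D=\frac{(1-\kappa)(1+\kappa m^2)}{2\kappa m(1-\kappa m^2)}.
$$
Bounding the convex function $z\mapsto\max(z,c)$ by its chord on $[z_1,z_2]$ gives
$$
1=\int\max(z,c)\,d\mu\le\frac{1+\kappa m^2}2\,c+\frac m2 .
$$
The condition $r\le3$ means $\kappa\le1/2$, and $\kappa(1-\kappa m^2)$ is increasing in $\kappa$ in this range. Hence
$$
cD\ge\frac{(2-m)(1-\kappa)}{2\kappa m(1-\kappa m^2)}\ge\frac{2-m}{2m-m^3}\ge1,
$$
where the last inequality is $(1-m)^2(m+2)\ge0$. This proves (14).

*A step followed by a slide.* Before the step, $y\le\sqrt s$. For either choice of $\sigma$, the step increases $y-\sqrt s$ by at most $\zeta a-x+o(a)$. (For $\sigma=r$ we use $\alpha\ge\sqrt s$.) This bounds the length of the slide.

During the slide, $c$ is within $o(1)$ of the value of $c$ in (12). For $\sigma=1$ this follows from continuity. For $\sigma=r$ we have $y<m\le\sqrt s$ before the step and $y>\sqrt s$ after it. This forces $A=o(1)$ and $g=o(1)$, so the maximizer is $z_1+o(1)=z_2/r+o(1)$.

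By (12) and (14), the step and the slide together change $H+J$ by at least
$$
\frac{(x-ca)^2}a-4(c-\zeta)_+(\zeta a-x)-o(a+|x|).
$$
The main term is clearly nonnegative if $c\le\zeta$. If $c>\zeta$, it equals $(x+ca-2\zeta a)^2/a$, which is nonnegative too. So $H+J\ge\Lambda-o(1)$ throughout. ∎

## 6 Conclusion

Reversing time changes the lower half of the law of the iterated logarithm, even when the conditional variances are almost constant.

- The constant 1 fails for a bounded admissible conformal e-predictor and IID data.
- For $r$-regular e-flows it can be replaced by $\lambda(r)$, which is optimal for $r\le3$ and asymptotically optimal for large $r$.
- For a fixed horizon, the worst-case exponent is $\Lambda x^2/2$ for every $r$.

Two questions remain open. The first is the exact value of $\lambda^*(r)$ for $r>3$. The restriction $r\le3$ was used only in (14), but Reality may gain from threatening several horizons at once when $r$ is large. The second is the best constant for conformal e-predictors alone, since we have not shown that the extremal e-flows of Sect. 5 are conformal.

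## Appendix A: From the game to e-flows

This appendix proves Lemma 6. Let $\omega_1,\omega_2,\dots$ be independent fair signs, and let $\mathcal F_n$ be generated by $\omega_n,\omega_{n+1},\dots$. We take $\eta_n:=\sigma_n\omega_n$. Here $\sigma_n\in\{1,r\}$ is constant on blocks of indices and is determined by the blocks with larger indices.

If $B$ is the sum of the signs in a block of length $\Delta$, then $\mathbb Ee^{tB}\le e^{t^2\Delta/2}$. Averaging over a Gaussian $t$ gives $\mathbb E\exp(uB^2/(2\Delta))\le(1-u)^{-1/2}$ for $0<u<1$. So, for a bounded number of disjoint blocks and uniformly in their lengths,
$$
\mathbb P\Bigl(\sum_iB_i^2/\Delta_i\ge t\Bigr)\le e^{-(1-o(1))t/2}\qquad\text{as }t\to\infty. \tag{15}
$$

**Finite horizon.** Let $h$ be weakly safe and $\gamma>0$. Choose $s_*<1/2$ so that
$$
\sqrt{1+2Rs_*}+\sqrt{2hs_*}<1+\gamma .
$$
For large $N$, split $\{1,\dots,N\}$ from the top into a bounded number of blocks. Their endpoints, divided by $N$, should follow a $\delta$-fine grid down to a point of $[s_*,2s_*]$. The remaining indices form one last block, on which $\sigma_n:=1$. On the other blocks use Designer's strategy, with Reality's moves
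$$
w_i:=\frac{(1+\gamma)B_i}{x_N\sqrt N}.
$$

Suppose $\sum_iB_i^2/\Delta_i\le hx_N^2/(1+\gamma)^2$. Then the total cost, including that of the last block, is at most $h$. By (9) and $A_N\ge N$,
$$
\frac{(1+\gamma)S_N}{x_N\sqrt N}\le\sqrt{A_N/N+2Rs_*}+\sqrt{2hs_*}<(1+\gamma)\sqrt{A_N/N},
$$
and so $S_N<x_N\sqrt{A_N}$. It remains to apply (15) and let $\gamma\to0$ slowly as $N\to\infty$.

**Infinite horizon.** Let $h$ be safe and $\gamma\in(0,1)$. Set
$$
p:=\lceil2/\gamma^2\rceil,\qquad s_*:=\tfrac12\bigl(\gamma^2/(2R)\bigr)^p,
$$
and take the corresponding $\delta$. Choose $\rho\in(1,2)$ with $1/\rho>1-\delta$ and $R(\rho-1)\le\gamma^2$. Let $q$ be the least integer with $\rho^q\ge R/\gamma^2$. Then $\rho^{-pq}\ge2s_*$.

Put $n_j:=\lceil\rho^j\rceil$. For large $j$, let block $j$ be $(n_{j-1},n_j]$, with length $\Delta_j$ and sum of signs $B_j$. Set $e_j:=B_j^2/(2\Delta_j\ln j)$. By (15) and the Borel–Cantelli lemma,
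$$
\limsup_{j\to\infty}\,(e_{j-pq+1}+\dots+e_j)\le1\quad\text{a.s.} \tag{16}
$$
Call $j$ *quiet* if $e_{j+1}+\dots+e_{j+q}\le\gamma^2$. By (16), for all large $j$ one of $j-q,j-2q,\dots,j-pq$ is quiet.

At each quiet $j$ start a new play of the game, on a $\delta$-fine grid beginning with $n_j/n_j,\dots,n_{j-pq}/n_j$. The play covers the blocks $j,j-1,\dots,k+1$, where $k$ is the next quiet index below $j$. Reality's move for block $i$ is
$$
B_i\sqrt{\frac{h}{2(1+\gamma)n_j\ln j}} .
$$
Where this prescription is undefined, put $\sigma_n:=1$. The value of $\sigma_n$ depends only on blocks with larger indices, as required.

By (16), all plays with large $j$ last at most $pq$ steps and cost at most $h$. So (9) gives, for $k\le i\le j$,
$$
S_{n_i}-S_{n_k}\le\sqrt{\frac{2(1+\gamma)\ln j}{h}\,(A_{n_i}+Rn_k)}. \tag{17}
$$

Now take any large $i$, and put $U:=\sqrt{2A_{n_i}\ln i}$. Let $k$ be the largest quiet index not exceeding $i-q$. Let $l$ be the smaller of $i$ and the next quiet index above $k$. Then $l>i-q$ and $Rn_k\le(\gamma^2+o(1))A_{n_i}$. We split $S_{n_i}$ into three parts.

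- Either $l=i$ or $l$ is quiet. So the Cauchy–Schwarz inequality gives $S_{n_i}-S_{n_l}\le\gamma U$.
- The blocks $k+1,\dots,l$ belong to one play. So (17) gives
$$
S_{n_l}-S_{n_k}\le\Bigl(\sqrt{(1+\gamma)(1+\gamma^2)/h}+o(1)\Bigr)U.
$$
- Hoeffding's inequality and the Borel–Cantelli lemma give, eventually,
$$
S_{n_k}\le2r\sqrt{2n_k\ln k}\le(2\gamma+o(1))U.
$$

Finally, let $N$ lie in block $i$. Hoeffding's inequality again gives, eventually,
$$
|S_N-S_{n_i}|\le2r\sqrt{2\Delta_i\ln i}\le(2\gamma+o(1))U.
$$
Also $A_{n_i}\le(1+\gamma^2+o(1))A_N$ and $\ln\ln A_N\sim\ln i$. Hence $L\le h^{-1/2}+O(\gamma)$ almost surely. Since $\gamma$ is arbitrary, $\lambda^*(r)\le h^{-1/2}$. ∎

## Appendix B: Large variance ratios

This appendix proves Lemma 8. The underlying fact goes back to Strassen [8]: staying above a square-root boundary costs $1/4$ per unit of logarithmic time.

Set $\ell:=\ln R$, $K:=\exp(\ell^{2/3})$, and $M:=\ell^2$. We take $R$ large and then $\delta$ small. Suppose Reality's total cost is at most $(1-\gamma/2)\ell/4$.

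**The strategy.** Let $\tau_0:=1$, and let $\tau_{j+1}$ be the first grid point not exceeding $\tau_j/K$. Window $j$ consists of the steps from $\tau_j$ down to $\tau_{j+1}$.

Designer begins each window with a *run* of steps with $\sigma=r$. Let $f(T)$ be the gain of the run when its variance is $T$. Here $T$ ranges over the values attained at grid points, including 0. Put
$$
\psi(T):=f(T)-\sqrt T-\min_{T'\le T}\bigl(f(T')-\sqrt{T'}\bigr).
$$
Call $T$ *allowed* if $MK\tau_j\le T\le R\tau_j/2$ and $T\notin(D_i/M,MD_i)$ for all $i<j$, where $D_i$ is the variance of the run in window $i$. The run ends at the first allowed $T$ with $\psi(T)=0$, and this $T$ is $D_j$. For the rest of the window, Designer plays $\sigma=1$.

**Every run ends.** Suppose all runs before window $j$ have ended. Since $D_i/M\ge K^{j-i+1}\tau_j$, at most $\ell^{1/3}$ of them exclude anything. So the allowed set consists of at most $\ell^{1/3}+1$ intervals, with total logarithmic length $\ell-O(\ell^{2/3})$.

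Suppose the run in window $j$ does not end. Then the running minimum in $\psi$ is constant on each allowed interval. For consecutive values $T'<T$ in such an interval, put $b:=1/(\sqrt T+\sqrt{T'})$. The gain of this step is $b(T-T')+\psi(T)-\psi(T')$. Its cost is therefore at least
$$
b^2(T-T')+2b\bigl(\psi(T)-\psi(T')\bigr)
=\tanh\Bigl(\frac14\ln\frac T{T'}\Bigr)+2b\bigl(\psi(T)-\psi(T')\bigr).
$$

The weights $b$ decrease, and $0\le\psi(T)\le\sqrt{\ell T}$ by the Cauchy–Schwarz inequality. Summation by parts shows that the second terms add up to at least $-\sqrt\ell$ on each interval. For small $\delta$ the total cost is thus at least $\ell/4-O(\ell^{5/6})$. This is impossible for large $R$.

**Bounding the gain.** Fix $i\le k$, and continue the play after step $k$ with zero moves of Reality. The total gain after step $i$ is still $X_{ik}$. The total variance after step $i$ is some $A\le A_{ik}+Rs_k$.

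Let step $i+1$ lie in window $j$. Then $A\ge D_{j+1}\ge M\tau_j/2$. The gain has three sources.

- The steps with $\sigma=1$ have total variance at most $\tau_j$. They contribute at most $\sqrt{\ell\tau_j}\le\sqrt{2A/\ell}$.
- The run in each window $l>j$ contributes at most $\sqrt{D_l}$. Any two of these $D_l$ differ by a factor of at least $M$.
- There may be a final piece of the run in window $j$, with variance $d\le D_j$. Since $\psi(D_j)=0$, it contributes at most $\sqrt{D_j}-\sqrt{D_j-d}\le d/\sqrt{D_j}$. If $d\le D_j/\sqrt M$, this is at most $M^{-1/4}\sqrt A$. Otherwise it is at most $\sqrt d$, and $d$ differs from every $D_l$ with $l>j$ by a factor of at least $\sqrt M$.

If numbers are at most $A$ and pairwise differ by a factor of at least $\sqrt M$, their square roots sum to at most $\sqrt A/(1-M^{-1/4})$. Therefore
$$
X_{ik}\le C_R\sqrt{A_{ik}+Rs_k},\qquad
C_R:=\frac1{1-M^{-1/4}}+M^{-1/4}+\sqrt{2/\ell}.
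$$

Finally, let Designer apply this strategy to Reality's moves multiplied by $C_R$. This shows that $(1-\gamma/2)\ell/(4C_R^2)$ is safe. Since $C_R\to1$ as $R\to\infty$, the lemma follows. ∎
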